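# Deep Metric Learning with a Squared Covering Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy-based deep metric learning (DML) compares $n$ samples with $m$ anchors instead of with each other. Gürbüz, Can and Alatan bound the resulting gap to the all-pairs loss by $\mathcal O(\delta)+\mathcal O(e)+\mathcal O(n^{-1/2})$, where $\delta$ is the covering radius of the anchors and $e$ is the training error. For their contrastive loss with a positive margin, we build an objective from the same $mn$ distances whose gap is $\mathcal O(\delta^2)+\mathcal O(\delta e)$. The bound is deterministic, holds for all Lipschitz embeddings at once, and does not need an anchor in every class. Given the distances, the objective is computed exactly in $\mathcal O(mn\log n)$ time. Both terms are optimal up to absolute constants among all functions of these distances, whereas every objective that treats the samples one at a time has a worst-case gap of order $\delta$. For $\nu$-dimensional inputs, the rate in the realizable case improves from $m^{-1/\nu}$ to the optimal $m^{-2/\nu}$.

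## 1. Introduction

Deep metric learning trains an embedding in which samples of one class are close and samples of different classes are far apart. The natural empirical loss has $n^2$ pair terms. Proxy-based methods keep only the distances between the samples and $m$ representatives, called *anchors* when they are samples and *proxies* when they are vectors in the embedding space.

Gürbüz, Can and Alatan [1] quantify the cost of this reduction. Their main result, Proposition 4.2, bounds the gap between the all-pairs loss and the anchor loss by a quantity linear in the covering radius of the anchors. That radius decays slowly: halving it in $\nu$ dimensions takes about $2^\nu$ times as many anchors. We therefore ask: *how accurately can the anchor distances control the all-pairs loss?*

The linear term appears because one endpoint of a pair is moved to its anchor. We move each endpoint in turn, add the two distances, and subtract the distance between the two anchors. The first-order errors cancel. We apply the loss only after this cancellation, so neither the loss nor the network needs to be smooth. The gap becomes quadratic in the radius, and the training error is multiplied by the radius.

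This changes the training objective, and we prove that a change is necessary. No reweighting of the objective of [1], and no other per-sample proxy loss, does better than the first power of the radius. We also prove that no function of the anchor distances does better than the second power.

## 2. Related Work

Our contributions are $i)$ a second-order bound on the gap, $ii)$ an exact evaluation of the new objective in near-linear time, $iii)$ a guarantee for random anchors and trainable proxies with no covering assumption, and $iv)$ lower bounds that match $i)$.

**Proxy-based DML.** Movshovitz-Attias *et al.* [2] and Do *et al.* [3] bound triplet-type losses by proxy losses. As in [1], the errors are at least linear in the sample-to-proxy distance. Ours is quadratic.

**Core-set bounds.** The bound of [1] builds on that of Sener and Savarese [4] for pointwise losses. In the pointwise setting, the radius has since been replaced by a Wasserstein distance [5], a clustering cost [6], and the mean distance to the selected set [7]. For Lipschitz losses these quantities are all of first order. The $k$-means bound of [6] needs a Hölder condition of exponent two and concerns one fixed model. Our bound is uniform over models, and its gain comes from the pairwise structure.

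**Four-point inequalities.** Our distance estimate has the form of the Boolean sum in blending interpolation [8]. Its error is an alternating sum of four distances, which we bound with the Cauchy–Schwarz and Ptolemy inequalities. Schötz [9] studies such sums for convex functions of the distance; for the distance itself his bound is of first order. That the sum is small for two distant short segments is known in metric geometry as part of strong bolicity [10]. We need a quantitative form that holds at all scales.

**Scalable pairwise losses.** Summing pairwise hinge losses by sorting is due to work on ranking [11], and we apply it to each pair of cells. If the proxies affinely span the embedding space, trilateration recovers all distances [12]; we do not assume that they do. If arbitrary pairs may be queried, one can instead sample them at random [13, 14]. Such designs lie outside the anchor model of [1], and our optimality claims do not concern them.

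## 3. Notation and Problem Definition

The dataset is $\{z_i=(x_i,y_i)\}_{i\in[n]}$, with inputs in a Euclidean space. Put $y_{ij}=1$ if $y_i=y_j$ and $y_{ij}=-1$ otherwise. Write $u_i=f(x_i;\theta)\in\mathbb R^D$ and $d_{ij}=\|u_i-u_j\|$.

A *distance loss* is $\ell(z_i,z_j;\theta)=\phi_{y_{ij}}(d_{ij})$, where $\phi_{\pm1}:\mathbb R\to\mathbb R$ are 1-Lipschitz. The *contrastive loss* analyzed in [1] is $(y_{ij}(d_{ij}-\beta)+\alpha)_+$ with $0<\alpha\le\beta$. It corresponds to
$$
\phi_1(t)=(t-r)_+,\qquad \phi_{-1}(t)=(R-t)_+,\qquad r=\beta-\alpha,\quad R=\beta+\alpha .
$$
We write $\mathcal L(\theta)$ for the expected loss on a fresh pair, and
$$
F(\theta)=\frac1{n^2}\sum_{i,j\in[n]}\phi_{y_{ij}}(d_{ij})
$$
for the all-pairs loss.

For an anchor set $s\subset[n]$ of size $m$, let $\delta_s$ be the maximum over $i$ of $\min_{k\in s}\|x_i-x_k\|$, and let $\bar\delta_s$ be the mean. These ignore the labels. Hence $\bar\delta_s\le\delta_s\le\delta'_s$, where $\delta'_s$ is the radius at which every class is covered by its own anchors.

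The algorithm analyzed in [1] minimizes $e(\theta)=\frac1{mn}\sum_{k\in s}\sum_{j\in[n]}\ell(z_k,z_j;\theta)$. For i.i.d. data and a $\zeta$-Lipschitz loss bounded by $L$, [1, Proposition 4.2] states that, with probability at least $1-\gamma$, the minimizer satisfies
$$
|F-e|\le \mathcal O(\zeta\delta'_s)+\mathcal O(e)+\mathcal O\big(L\sqrt{\log(1/\gamma)/n}\big).\tag{3.1}
$$
For an $\omega$-Lipschitz embedding, $\zeta$ is of order $\omega$.

We also compare with a stronger benchmark, the pairwise form of the cell bound of [7]. Assign each sample to its nearest anchor of the same class, and let $e_w$ be the anchor loss with each anchor weighted by the fraction of samples assigned to it. The Lipschitz property immediately gives
$$
|F-e_w|\le\omega\cdot(\text{mean distance to the assigned anchor})\le\omega\delta'_s.\tag{3.2}
$$
Our problem is to improve the order of (3.1) and (3.2) using only the distances indexed by $s\times[n]$.

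## 4. Method

We first estimate every pairwise distance from proxy distances. We then bound the gap of the resulting loss, treat random and trainable proxies, and describe the computation. All proofs are in the appendix.

### 4.1. Four-Point Formulation of DML

Take any proxies $p_1,\dots,p_m\in\mathbb R^D$ and any assignment $a:[n]\to[m]$. Put $t_{ik}=\|u_i-p_k\|$ and $b_{kl}=\|p_k-p_l\|$, and define
$$
\hat d_{ij}=t_{i,a(j)}+t_{j,a(i)}-b_{a(i),a(j)},\qquad
\hat F=\frac1{n^2}\sum_{i,j\in[n]}\phi_{y_{ij}}(\hat d_{ij}).\tag{4.1}
$$
The proxies carry no labels, so $m$ may be smaller than the number of classes. When the proxies are the embeddings of the anchors, $\hat F$ uses only distances indexed by $s\times[n]$.

**Lemma 4.1.** *For $u,v,p,q\in\mathbb R^D$, let $d=\|u-v\|$, $\hat d=\|u-q\|+\|v-p\|-\|p-q\|$, and $P=\|u-v\|+\|v-p\|+\|p-q\|+\|q-u\|$. Then*
$$
|d-\hat d|\,P\le4\,\|u-p\|\,\|v-q\|.
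$$

Equality holds when $u=v$ and $p=q$, so the constant is sharp.

### 4.2. Reducing the Gap

Let $h_i=t_{i,a(i)}$ be the residual of sample $i$. Let $\bar h$ be the mean residual and $H$ the largest. With the convention $0/0=0$, put
$$
\Pi=\frac2{n^2}\sum_{i,j\in[n]}\frac{h_ih_j}{\max\{t_{i,a(j)},\,h_j\}} .
$$

**Theorem 4.2.** *The following hold for every dataset, embedding, set of proxies and assignment.*

*(a) For every distance loss, $|F-\hat F|\le\Pi\le2\bar h$.*

*(b) For the contrastive loss with $r>0$, and with $\kappa=\max\{2/r,\,4/R\}$,*
$$
|F-\hat F|\le\kappa\,\bar h^{2}+\frac{2H}{R}\min\{F,\hat F\}.\tag{4.2}
$$

*(c) For the contrastive loss with $r=0$, the difference $F-\hat F$ is at most the right side of (4.2) with $\kappa=4/R$.*

Part (a) shows that the first-order guarantee is never lost by more than a factor of two. Part (b) gives our replacement for (3.1).

**Corollary 4.3.** *Use the contrastive loss with $r>0$, and let every $f(\cdot;\theta)$ be $\omega$-Lipschitz. Take the embeddings of any anchor set $s$ as proxies, and assign each sample to a nearest anchor in the input space. Put $\eta=2\omega\delta_s/R$. Then for all $\theta$,*
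$$
|F(\theta)-\hat F(\theta)|\le\kappa\,\omega^2\bar\delta_s^{\,2}+\eta\min\{F(\theta),\hat F(\theta)\}.\tag{4.3}
$$
*Every minimizer $\hat\theta$ of $\hat F$ satisfies*
$$
F(\hat\theta)\le(1+\eta)^2\inf_\theta F(\theta)+(2+\eta)\,\kappa\,\omega^2\bar\delta_s^{\,2}.\tag{4.4}
$$

Each term of (3.1) improves. The per-class radius becomes the square of a label-free mean distance, the coefficient of the training error vanishes with the radius, and the sampling term disappears. The generalization error is bounded by
$$
\mathcal L(\theta)\le(1+\eta)\hat F(\theta)+\kappa\omega^2\bar\delta_s^{\,2}+|\mathcal L(\theta)-F(\theta)|.
$$
The last term, called $\mathcal L_2$ in [1], is also present when training on all pairs. We do not change it.

The contrastive loss enters [1] as a surrogate for a chance constraint on the event $y_{ij}(d_{ij}-\beta)\ge0$. The empirical version of that constraint can be certified with no additive error.

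**Corollary 4.4.** *For the contrastive loss, if $H\le0.4\sqrt{\alpha\beta}$, then the fraction of pairs with $y_{ij}(d_{ij}-\beta)\ge0$ is at most $2\hat F/\alpha$.*

In contrast, for $\alpha\le\beta/3$, Proposition 5.1(a) with $\tau=\alpha$ gives an example with $H=\alpha$ and $e=0$ in which at least $1/32$ of the pairs are violations. The admissible radius thus grows from order $\alpha$ to order $\sqrt{\alpha\beta}$.

### 4.3. Random and Trainable Proxies

By Theorem 4.2(a), $\hat F+\Pi$ is always an upper bound on $F$. When we minimize it, the proxies only need to suit the embedding that we compare against. This removes the assumptions on the inputs, the network's Lipschitz constant and the margins.

**Proposition 4.5.** *Use any distance loss, and let the embeddings lie in the unit ball of $\mathbb R^D$ with $D\ge2$. Draw $m$ anchors independently and uniformly from $[n]$. For each $\theta$, take their embeddings as proxies and assign each $u_i$ to a nearest proxy. Then a minimizer $\hat\theta$ of $\hat F+\Pi$ satisfies*
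$$
\mathbb E\,F(\hat\theta)\le\inf_\theta F(\theta)+160\,(m+1)^{-2/D}.
$$
*If the proxies are instead free vectors optimized jointly with $\theta$, the same bound holds without the expectation.*

Unlike the treatment of proxies in [1], this does not assume that trained proxies coincide with embedded samples. We make no optimality claim for this proposition.

### 4.4. Implementation Details

Although (4.1) has $n^2$ terms, they need not be enumerated. Let $I_k=a^{-1}(k)$ be the $k$-th cell. On $I_k\times I_l$, the estimate $\hat d_{ij}=t_{il}+t_{jk}-b_{kl}$ is a function of $i$ plus a function of $j$. Each hinge can therefore be summed by sorting, as in [11].

**Proposition 4.6.** *For the contrastive loss and $m\le n$, given the embeddings, proxies and assignment, $\hat F$ and $\Pi$ can be computed exactly in $\mathcal O(mn(D+\log n))$ operations.*

Evaluating $e$ directly takes $\mathcal O(mnD)$ operations.

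## 5. Worst-Case Study

### 5.1. Setup

We use the contrastive loss with $r>0$, and arbitrary $\omega$-Lipschitz embeddings into $\mathbb R^D$ with $D\ge2$.

**Objectives.** An *anchor objective* is any real function $J$ of $(d_{kj})_{k\in s,\,j\in[n]}$. The objective $\hat F$ of Corollary 4.3 is one. A *separable objective* has the form
$$
J=\sum_{j\in[n]}\psi_j\big(u_j,(u_k)_{k\in s}\big)
$$
for arbitrary real functions $\psi_j$. Examples are $e$, $e_w$, and the loss of [2] with embedded anchors as proxies. Both kinds of objective may depend arbitrarily on the dataset and on $s$.

**Criterion.** We say that $J$ *fails at level* $\epsilon$ if there are $\omega$-Lipschitz embeddings $f,f'$ with
$$
F(f)=0,\qquad F(f')\ge\epsilon,\qquad J(f')\le J(f).
$$
Minimizing $J$ over $\{f,f'\}$ may then return $f'$. Moreover, a uniform bound $|F-J|\le A+K\min\{F,J\}$ with $K\ge0$ forces $A\ge\epsilon/(2+K)$. Indeed, it gives $J(f)\le A$ and $F(f')\le(1+K)J(f')+A$.

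**Datasets.** Fix $0<\tau\le r/2$. The samples form four nonempty groups $G_1,\dots,G_4$, and inputs in different groups are at least $5R/\omega$ apart. A sample is *far* if its input is at least $\tau/\omega$ from every anchor.

### 5.2. Results

**Proposition 5.1.** *Suppose the classes are $G_1\cup G_2$ and $G_3\cup G_4$, and each group has at least $n/8$ far samples.*

*(a) Every separable objective fails at level $\tau/32$. The embedding $f'$ has zero loss on every pair in $s\times[n]$, while at least $n^2/32$ same-class ordered pairs are at distance $r+\tau$.*

*(b) Every anchor objective fails at level $\tau^2/(16r)$.*

*Suppose instead that the groups are four different classes, and that at least half of $G_1$ and half of $G_2$ are far. Put $\pi=|G_1||G_2|/n^2$.*

*(c) There are $\omega$-Lipschitz embeddings $f,f'$ with the same distances on $s\times[n]$ such that $R\pi\le F(f)\le2R\pi$ and $F(f)-F(f')\ge\frac{\tau}{2R}F(f)$.*

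These hypotheses occur for i.i.d. data with $\tau=\omega\delta_s=\omega\delta'_s$. Give each group two atoms at distance $\tau/\omega$, of masses $1/16$ and $3/16$, and take one anchor at each light atom. The hypotheses then hold with probability tending to one as $n\to\infty$. For (c), the masses of $G_1$ and $G_2$ can be scaled down to make $\pi$ as small as desired.

By (a), the linear term of (3.1) cannot be removed for the objective of [1], whatever the weights and whatever the coefficient of $e$. Since $\kappa\le4/r$, part (b) matches the first term of (4.3) up to an absolute constant. By (c), every anchor objective errs by at least $\frac{\tau}{4R}F$ on one of two embeddings, which matches the second term.

Finally, we optimize over the anchors as well. Let the groups be four translates of the grid $\{1/N,2/N,\dots,1\}^\nu$, separated as above and labeled as in (a), so that $n=4N^\nu$. Define the *worst-case loss* of $(s,J)$ as the supremum of $F$ over minimizers of $J$ in finite classes of $\omega$-Lipschitz embeddings that contain a zero-loss embedding.

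**Corollary 5.2.** *For $m_0\le m\le n/8$, the infimum of the worst-case loss over $|s|\le m$ and $J$ is*
$$
\Theta(m^{-1/\nu})\ \text{ for separable objectives},\qquad \Theta(m^{-2/\nu})\ \text{ for anchor objectives}.
$$
*The second rate is attained by $\hat F$. The constants and $m_0$ depend only on $\nu,\omega,\alpha,\beta$.*

## 6. Conclusion

For the contrastive loss with a positive margin, anchor distances determine the all-pairs loss to within $\mathcal O(\delta^2+\delta e)$, and in the worst case no more accurately. An objective that couples the samples through sorting attains this accuracy, while per-sample proxy losses cannot. In the realizable case, the number of anchors needed for a given accuracy drops to its square root, up to constants. Our analysis uses the fact that the loss is a function of the embedding distance, so it does not cover every Lipschitz pair loss allowed in (3.1). We have not tested the objective experimentally.

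## References

[1] Y. Z. Gürbüz, O. Can, A. A. Alatan. Deep metric learning with chance constraints. WACV 2024. arXiv:2209.09060.

[2] Y. Movshovitz-Attias, A. Toshev, T. K. Leung, S. Ioffe, S. Singh. No fuss distance metric learning using proxies. ICCV 2017.

[3] T.-T. Do, T. Tran, I. Reid, V. Kumar, T. Hoang, G. Carneiro. A theoretically sound upper bound on the triplet loss for improving the efficiency of deep distance metric learning. CVPR 2019.

[4] O. Sener, S. Savarese. Active learning for convolutional neural networks: a core-set approach. ICLR 2018.

[5] R. Mahmood, S. Fidler, M. T. Law. Low-budget active learning via Wasserstein distance: an integer programming approach. ICLR 2022.

[6] K. Axiotis et al. Data-efficient learning via clustering-based sensitivity sampling: foundation models and beyond. arXiv:2402.17327, 2024.

[7] F. Equilbey. Does coverage explain core-set active learning? Mean, max, and the choice of distance. arXiv:2611.30450, 2026.

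[8] W. J. Gordon. Blending-function methods of bivariate and multivariate interpolation and approximation. SIAM J. Numer. Anal., 1971.

[9] C. Schötz. Quadruple inequalities: between Cauchy–Schwarz and triangle. arXiv:2307.01361, 2023.

[10] V. Lafforgue. K-théorie bivariante pour les algèbres de Banach et conjecture de Baum–Connes. Invent. Math., 2002.

[11] T. Joachims. Training linear SVMs in linear time. KDD 2006.

[12] E. Arias-Castro, A. Javanmard, B. Pelletier. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. arXiv:1810.09569, 2018.

[13] S. Clémençon, A. Bellet, I. Colin. Scaling-up empirical risk minimization: optimization of incomplete U-statistics. arXiv:1501.02629, 2015.

[14] L. Davy, S. Clémençon, C. Laclau. Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345, 2026.

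[15] I. J. Schoenberg. Metric spaces and positive definite functions. Trans. Amer. Math. Soc., 1938.

[16] G. Biau, L. Devroye. Lectures on the Nearest Neighbor Method. Springer, 2015.

## A. Appendix

### A.1. Proof for Lemma 4.1

Put $A=\|u-v\|$, $B=\|p-q\|$, $C=\|u-q\|$, $E=\|v-p\|$, $h=\|u-p\|$ and $h'=\|v-q\|$. Then
$$
(d-\hat d)P=(A+B)^2-(C+E)^2=(A^2+B^2-C^2-E^2)+2(AB-CE).
$$
The first bracket equals $-2\langle u-p,v-q\rangle$, so its absolute value is at most $2hh'$. Ptolemy's inequality says that each of the products $AB$, $CE$, $hh'$ is at most the sum of the other two. Hence $|AB-CE|\le hh'$, and the lemma follows. ∎

We record two further facts. The triangle inequality gives $|A-E|,|B-C|\le h$ and $|A-C|,|B-E|\le h'$. Therefore
$$
|d-\hat d|\le2\min\{h,h'\}.\tag{A.1}
$$
Also, $|d-\hat d_+|\le|d-\hat d|$ and $d+\hat d_+\le A+C+E\le P$. The lemma then gives
$$
|d^2-(\hat d_+)^2|\le4hh'.\tag{A.2}
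$$

### A.2. Proof for Theorem 4.2

Fix $i,j$, possibly equal, and apply A.1 with $(u,v,p,q)=(u_i,u_j,p_{a(i)},p_{a(j)})$. Write $\ell=\phi_{y_{ij}}(d)$, $\hat\ell=\phi_{y_{ij}}(\hat d)$ and $\Delta=|\ell-\hat\ell|$, so that $\Delta\le|d-\hat d|$.

**(a)** The number $P$ is the length of a closed polygon through all four points, so it is at least twice the distance between any two of them. In particular $P\ge2M_{ij}$, where $M_{ij}=\max\{t_{i,a(j)},h_j\}$.

If $M_{ij}>0$, the lemma gives $\Delta\le2h_ih_j/M_{ij}\le2h_i$. If $M_{ij}=0$, then $h_j=0$, and $\Delta=0$ by (A.1). Averaging over $i,j$ proves (a).

**(b)** For a same-class pair, put $X=\max\{d,r\}$ and $Y=\max\{\hat d_+,r\}$. Then $\Delta=|X-Y|$ and $X+Y\ge2r$. By (A.2),
$$
2r\Delta\le|X^2-Y^2|\le|d^2-(\hat d_+)^2|\le4h_ih_j.\tag{A.3}
$$

For a pair from different classes, put $T=\min\{R,\max\{d,\hat d\}\}$. Then $0\le T\le P$ and $R-T=\min\{\ell,\hat\ell\}$. By the lemma and (A.1),
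$$
R\Delta=T\Delta+(R-T)\Delta\le4h_ih_j+2H\min\{\ell,\hat\ell\}.\tag{A.4}
$$

Thus every pair satisfies $\Delta\le\kappa h_ih_j+(2H/R)\min\{\ell,\hat\ell\}$. The average of $h_ih_j$ is $\bar h^2$, and the average of $\min\{\ell,\hat\ell\}$ is at most $\min\{F,\hat F\}$. This proves (4.2).

**(c)** Inequality (A.4) still holds for pairs from different classes. It therefore suffices to show that the same-class pairs contribute at most zero to $F-\hat F$.

Euclidean distance is conditionally negative definite [15]: $\iint\|w-w'\|\,d\sigma(w)\,d\sigma(w')\le0$ for every finitely supported signed measure $\sigma$ of total mass zero. For a class $V\subset[n]$, let $\sigma$ put mass $+1$ at $u_i$ and $-1$ at $p_{a(i)}$ for each $i\in V$. This gives $\sum_{i,j\in V}(d_{ij}-\hat d_{ij})\le0$. When $r=0$ we have $\phi_1(d_{ij})=d_{ij}$ and $\phi_1(\hat d_{ij})\ge\hat d_{ij}$, which proves the claim. ∎

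### A.3. Proofs for Corollaries 4.3 and 4.4

In Corollary 4.3, the Lipschitz property gives $\bar h\le\omega\bar\delta_s$ and $H\le\omega\delta_s$. So (4.2) implies (4.3). Put $\epsilon=\kappa\omega^2\bar\delta_s^{\,2}$. For any $\theta$, two applications of (4.3) give
$$
F(\hat\theta)\le(1+\eta)\hat F(\hat\theta)+\epsilon\le(1+\eta)\hat F(\theta)+\epsilon\le(1+\eta)^2F(\theta)+(2+\eta)\epsilon .
$$
This proves (4.4).

In Corollary 4.4, inequality (A.2) gives $|d^2-(\hat d_+)^2|\le4H^2\le\frac34\alpha\beta$ for every pair.

- A violating same-class pair has $d\ge\beta$. Since $\alpha\le\beta$, we get $(\hat d_+)^2\ge\beta^2-\frac34\alpha\beta\ge(\beta-\alpha/2)^2$.
- A violating pair from different classes has $d\le\beta$. Hence $(\hat d_+)^2\le\beta^2+\frac34\alpha\beta\le(\beta+\alpha/2)^2$.

In both cases $\hat\ell\ge\alpha/2$. Markov's inequality completes the proof. ∎

### A.4. Proof for Proposition 4.5

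Fix $\theta$ independently of the anchors. We first show that
$$
\mathbb E\,\Pi(\theta)\le80\,(m+1)^{-2/D}.\tag{A.5}
$$
The argument is a localized version of the standard disjoint-ball bound for nearest-neighbor distances [16, Chapter 2].

Nearest-proxy assignment gives $t_{i,a(j)}\ge h_i$, and the triangle inequality gives $d_{ij}\le t_{i,a(j)}+h_j$. Hence $M_{ij}\ge\max\{h_i,h_j,d_{ij}/2\}$. Using $2h_ih_j\le h_i^2+h_j^2$ and symmetry,
$$
\Pi\le\frac2n\sum_{j}Q_j,\qquad Q_j=\frac1n\sum_i\frac{h_i^2}{\max\{h_i,\,d_{ij}/2\}} .
$$

Fix $j$. Let $U_1,\dots,U_m$ be the proxies, and let $U_0$ be the embedding of one more independent uniform index. For $0\le k\le m$, put $\rho_k=\min_{l\ne k}\|U_k-U_l\|$. For $\lambda>0$, put
$$
K_\lambda=\{k:\ \rho_k\le\lambda,\ \|U_k-u_j\|\le2\lambda\}.
$$
The identity $1/M=\int_M^\infty\lambda^{-2}d\lambda$ and exchangeability give
$$
\mathbb E\,Q_j=\mathbb E\,\frac{\rho_0^2}{\max\{\rho_0,\|U_0-u_j\|/2\}}
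=\mathbb E\int_0^\infty\frac1{m+1}\sum_{k\in K_\lambda}\rho_k^2\ \frac{d\lambda}{\lambda^2}.
$$

The open balls with centers $U_k$ and radii $\rho_k/2$ are disjoint. They all lie in the ball of radius $2$ about the origin, because $\rho_k\le2$. Those with $k\in K_\lambda$ also lie in the ball of radius $5\lambda/2$ about $u_j$. Comparing volumes gives $\sum_{k\in K_\lambda}\rho_k^D\le\min\{5\lambda,4\}^D$. Since $D\ge2$, the power mean inequality yields
$$
\frac1{m+1}\sum_{k\in K_\lambda}\rho_k^2\le(m+1)^{-2/D}\min\{5\lambda,4\}^2 .
$$
As $\int_0^\infty\min\{25,16\lambda^{-2}\}\,d\lambda=40$, we obtain (A.5).

By Theorem 4.2(a) and the optimality of $\hat\theta$,
$$
F(\hat\theta)\le(\hat F+\Pi)(\hat\theta)\le(\hat F+\Pi)(\theta)\le F(\theta)+2\Pi(\theta).
$$
Take expectations, and then the infimum over $\theta$.

For free proxies, (A.5) shows that every $\theta$ admits proxies with $\Pi\le80(m+1)^{-2/D}$. Use these as the comparator in the same chain of inequalities. ∎

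### A.5. Proof for Proposition 4.6

Computing all $t_{ik}$ and $b_{kl}$ costs $\mathcal O(mnD)$.

Consider a sum $\sum_{i\in I}\sum_{j\in I'}(A_i+B_j)_+$. Sort the $B_j$ and store their suffix sums. For each $i$, a binary search gives the number and the sum of those $B_j$ that exceed $-A_i$, and these determine the inner sum. The total cost is $\mathcal O((|I|+|I'|)\log n)$.

For $V\subset[n]$, let $S_\pm(V)=\sum_{i,j\in V}\phi_{\pm1}(\hat d_{ij})$. On each block $(V\cap I_k)\times(V\cap I_l)$, both sums have the form just considered. The side lengths of the nonempty blocks add up to at most $2m|V|$, so $S_\pm(V)$ costs $\mathcal O(m|V|\log n)$. If $V_c$ denotes class $c$, then
$$
n^2\hat F=S_-([n])+\sum_c\big(S_+(V_c)-S_-(V_c)\big).
$$
Since $\sum_c|V_c|=n$, this costs $\mathcal O(mn\log n)$.

For $\Pi$, sort the residuals in each cell and store their prefix sums. For each pair $(i,l)$, one binary search at $t_{il}$ then evaluates $\sum_{j\in I_l}h_j/\max\{t_{il},h_j\}$. ∎

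### A.6. Proof for Proposition 5.1

Put $g_i=\min\{\tau,\ \omega\min_{k\in s}\|x_i-x_k\|\}$. This is an $\omega$-Lipschitz function of $x_i$. It equals $0$ on anchors and $\tau$ on far samples.

On each group, every embedding below is a constant plus $g_i$ times a fixed vector of norm at most one. Each image has diameter at most $5R$. By the separation of the groups, the embeddings are $\omega$-Lipschitz on the dataset. Kirszbraun's theorem extends them to the whole input space with the same constant.

**(a)** For $\xi,\xi'\in\{0,1\}$, define an embedding $f_{\xi\xi'}$ into a line by
$$
u_i=\begin{cases}
-\xi g_i,& i\in G_1,\\
r-\tau+\xi' g_i,& i\in G_2,\\
3R-(1-\xi)g_i,& i\in G_3,\\
3R+r-\tau+(1-\xi')g_i,& i\in G_4.
\end{cases}
$$
The two classes are at least $3R-\tau-r\ge R$ apart, and each group has diameter at most $\tau\le r$. Up to the order of the pair, the only losses are
$$
(\xi g_i+\xi'g_j-\tau)_+\ \text{ on }G_1\times G_2,\qquad
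((1-\xi)g_i+(1-\xi')g_j-\tau)_+\ \text{ on }G_3\times G_4 .
$$
They vanish whenever $i$ or $j$ is an anchor, and they vanish identically for $f_{01}$ and $f_{10}$. For each of $f_{00}$ and $f_{11}$, at least $2(n/8)^2$ ordered same-class pairs of far samples are at distance $r+\tau$. These two embeddings therefore have $F\ge\tau/32$.

Each $u_j$ depends on at most one of the two bits, and the embedded anchors depend on neither. A separable objective thus satisfies
$$
J(f_{00})+J(f_{11})=J(f_{01})+J(f_{10}).
$$
Hence $J(f')\le J(f)$ for some $f'\in\{f_{00},f_{11}\}$ and some $f\in\{f_{01},f_{10}\}$.

**(b)** Let $c=\sqrt{r^2-\tau^2}$. For $\xi=\pm1$, map the samples of the four groups respectively to
$$
(0,g_i),\qquad(c,\xi g_i),\qquad(3R,g_i),\qquad(3R+c,\xi g_i).
$$
All anchors lie on the first axis, so the distances on $s\times[n]$ do not depend on $\xi$. The two classes are at least $3R-r\ge R$ apart.

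For $\xi=1$, same-class distances are at most $\sqrt{c^2+\tau^2}=r$, so $F=0$. For $\xi=-1$, at least $4(n/8)^2$ ordered same-class pairs of far samples are at distance $\sqrt{r^2+3\tau^2}$. Each has loss
$$
\frac{3\tau^2}{r+\sqrt{r^2+3\tau^2}}\ge\frac{\tau^2}{r}.
$$
Hence $F\ge\tau^2/(16r)$.

**(c)** For $\xi=\pm1$, map the four groups respectively to $(0,g_i)$, $(0,\xi g_i)$, $(R,0)$ and $(2R,0)$. The anchors again lie on the first axis, so the distances on $s\times[n]$ do not depend on $\xi$. Only pairs between $G_1$ and $G_2$ have a nonzero loss. Since $2\tau\le R$, that loss is $R-|g_i-\xi g_j|$.

Let $f$ correspond to $\xi=1$ and $f'$ to $\xi=-1$. Then $R\pi\le2(R-\tau)\pi\le F(f)\le2R\pi$. At least a quarter of the pairs in $G_1\times G_2$ consist of two far samples, so
$$
F(f)-F(f')=\frac4{n^2}\sum_{i\in G_1}\sum_{j\in G_2}\min\{g_i,g_j\}\ge\tau\pi\ge\frac{\tau}{2R}F(f).
$$
∎

### A.7. Proof for Corollary 5.2

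**Upper bounds.** Let $m\ge4$ and $k=\lfloor(m/4)^{1/\nu}\rfloor$. Split the unit cube containing each group into $k^\nu$ equal subcubes. Choose one anchor from each subcube that contains a sample. This uses at most $m$ anchors and gives
$$
\delta_s\le\delta'_s\le\sqrt\nu/k\le2\sqrt\nu\,(4/m)^{1/\nu}.
$$
Suppose the class contains a zero-loss embedding. By (3.2), a minimizer of the separable objective $e_w$ has $F\le2\omega\delta'_s=\mathcal O(m^{-1/\nu})$. By (4.4), a minimizer of $\hat F$ has $F=\mathcal O(m^{-2/\nu})$.

**Lower bounds.** Put $\tau=\frac\omega4(2m)^{-1/\nu}$, and choose $m_0\ge4$ so that $\tau\le r/2$ for $m\ge m_0$. Let $w=N(2m)^{-1/\nu}$. Then $w\ge1$, because $m\le n/8$.

An open interval of length $2\tau/\omega=w/(2N)$ contains at most $\lceil w/2\rceil\le w$ points of a grid of spacing $1/N$. Each anchor is therefore at distance less than $\tau/\omega$ from at most $w^\nu=N^\nu/(2m)$ samples of a given group.

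Consequently, for every $s$ with $|s|\le m$, each group has at least $N^\nu/2=n/8$ far samples. Parts (a) and (b) of Proposition 5.1 give the lower bounds $\tau/32=\Omega(m^{-1/\nu})$ and $\tau^2/(16r)=\Omega(m^{-2/\nu})$. ∎
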